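\documentclass{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\K{\mathbf{K}}
\def\F{\mathcal{F}}
\def\W{\mathcal{W}}
\def\eps{\varepsilon}
\def\Sixy{\mathbf{\Sigma^2_{xy}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\title[The number of shared moments]{The number of shared moments in a
pattern-preserving Positivstellensatz}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Lasserre's pattern-preserving Positivstellensatz writes a positive polynomial
$f\in\R[X,Y]+\R[Y,Z]$ as a sum of two certificates, one on each of two compact
blocks. The certificates are linked by a polynomial in the $m\geq1$ shared
variables $Y$. We ask for the least dimension of a space of functions of $Y$,
chosen independently of $f$, which provides this link for all normalized $f$ of
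a fixed degree with minimum at least $\eps$. Dually, this is the number of
moments on which the blocks must agree. We prove a lower bound of order
$\eps^{-\gamma}$, where $\gamma=\max\{2m/5,(m-1)/2\}$. It holds for arbitrary
functions of $Y$, already for quadratics on a cube whose dense certificates have
degree two. Conversely, for every pair of compact basic semi-algebraic blocks and
every fixed degree, a suitable space of polynomials attains this bound, up to a
constant factor if $m\leq4$ and up to logarithmic factors if $m\geq5$. The upper
bound involves no \L ojasiewicz exponent. It controls the number of shared
polynomials, and not the degree of the certificates.
\end{abstract}

\maketitle

\section{Introduction}

Lasserre \cite{coupling,largescale} showed that the representation theorems of
Schm\"udgen \cite{schmudgen}, Putinar \cite{putinar} and Krivine \cite{krivine}
can keep apart two groups of variables $X$ and $Z$ that interact only through a
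third group $Y$. His proof solves one moment problem in $(X,Y)$ and another in
$(Y,Z)$. The two measures can then be glued, because all their moments in $Y$
agree.

A relaxation imposes only finitely many of these equalities, and nothing else
connects its two halves. We ask how many equalities are needed to reach a given
accuracy, when one is free to choose which functions of $Y$ are matched. A lower
bound on this number limits every improvement of \cite{coupling} that keeps the
pattern and uses fixed finite-dimensional cones of certificates, whatever the
basis and however strong the cones.

The earlier work known to us matches all monomials up to some degree. Grimm,
Netzer and Schweighofer \cite{gns} obtain the link between the blocks by
approximating a value function by a polynomial. Korda, Magron and
R\'\i os-Zertuche \cite{kmr} make this quantitative. On a box, their linking
polynomial has degree $O(1/\eps)$ for a margin $\eps$, which amounts to
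$O(\eps^{-m})$ moments in $m$ shared variables. On general sets their degree
bounds deteriorate with the \L ojasiewicz exponents of the constraints. Nie, Qu,
Tang and Zhang \cite{nie} characterize exactness of the sparse relaxations in
terms of linking polynomials, and Mai, Magron and Lasserre \cite{mai} give sparse
certificates with prescribed denominators.
\vspace{0.2cm}

\noindent
{\bf Contribution.}
Let $X,Y,Z$ consist of $n$, $m\geq1$ and $p$ variables. For finite families
$\{g_j\}\subset\R[X,Y]$ and $\{h_k\}\subset\R[Y,Z]$, put
\begin{equation}
\label{sets}
\begin{aligned}
\K_{xy}&=\{(x,y): g_j(x,y)\geq0\ \ \forall j\},\qquad
\K_{yz}=\{(y,z): h_k(y,z)\geq0\ \ \forall k\},\\
\K&=\{(x,y,z): (x,y)\in\K_{xy},\ (y,z)\in\K_{yz}\}.
\end{aligned}
\end{equation}
We assume that $\K_{xy}$ and $\K_{yz}$ are compact and that $\K$ is nonempty.
Write $f\in\R[X,Y]+\R[Y,Z]$ as $f_1+f_2$, where $f_1:=f(X,Y,0)$ and
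$f_2\in\R[Y,Z]$. Every representation in \cite{coupling} has the form
\begin{equation}
\label{split}
f=(f_1-v)+(f_2+v),\qquad f_1-v\geq0\mbox{ on }\K_{xy},\quad
f_2+v\geq0\mbox{ on }\K_{yz},
\end{equation}
where $v$ depends on $Y$ only. We say that a linear space $V$ of real functions
on $\R^m$ {\it splits} $f$ if (\ref{split}) holds for some $v\in V$. We look for
one space that splits all normalized $f$ of a given degree with $f\geq\eps$ on
$\K$. Let
\[
\gamma:=\max\Big\{\frac{2m}{5},\,\frac{m-1}{2}\Big\}.
\]

$\bullet$ On the cube, with $n=p=1$ and $f$ quadratic, any such space has
dimension at least $c\,\eps^{-\gamma}$. Its elements may be arbitrary functions.
Each quadratic used in the proof is one square plus a product of two
constraints.

$\bullet$ For all compact blocks (\ref{sets}) and every fixed degree, there is
such a space consisting of polynomials, of dimension $O(D_m(\eps))$, where
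\begin{equation}
\label{Dm}
D_m(\eps):=\begin{cases}
\eps^{-2m/5}&\mbox{if }m\leq4,\\
\eps^{-2}\log^3(1/\eps)&\mbox{if }m=5,\\
\eps^{-(m-1)/2}\log(1/\eps)&\mbox{if }m\geq6.
\end{cases}
\end{equation}

$\bullet$ If $\K=\K_x\times[0,1]^m\times\K_z$, a sparse set of Chebyshev
polynomials attains the lower bound up to a factor $O(\log^3(1/\eps))$.

So the worst-case exponent is exactly $\gamma$. It changes regime at five shared
variables, and no singularity of the blocks makes it larger than on the cube.
For $m\geq5$ we do not know whether logarithmic factors are necessary.

The proofs combine ideas from several areas. The lower bound concerns uniform
approximation of the functions $\max(\ell,0)^2$, with $\ell$ affine. For this
family the exponent $2m/5$ also follows from the $L^2$ width bounds of Siegel and
Xu \cite{siegel}. We obtain both exponents from one trace norm estimate, of a
kind familiar from approximate rank \cite{lee} and related to the discrepancy of
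half-spaces \cite{alexander}. For the upper bound, the Yomdin--Gromov lemma in
the form of Binyamini and Novikov \cite{bn} gives coordinates in which the value
functions of all $f$ are semiconcave at once. Ilmanen's insertion lemma (see
\cite{bernard}) then gives a link with two bounded derivatives, and o-minimality
gains one more derivative in $L^1$. We conclude with the classical dyadic method
for widths of Maiorov \cite{maiorov} and Kashin \cite{kashin}, and with a random
choice of frequencies in the spirit of Makovoz \cite{makovoz}. A change of regime
of this type is known for Sobolev classes of small smoothness \cite{kashin2}.

The statements are collected in \S\ref{main} and proved in \S\ref{proofs}.

\section{Main results}
\label{main}

Let $\Vert f\Vert$ be the sum of the absolute values of the coefficients of $f$.
Throughout, $0<\eps\leq1/2$, and
\[
\F_d(\eps):=\{\,f\in\R[X,Y]+\R[Y,Z]\::\:\deg f\leq d,\ \ \Vert f\Vert\leq1,\ \
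f\geq\eps\mbox{ on }\K\,\}.
\]
As in \cite{coupling}, $P(g)$ and $Q(g)$ are the preordering and the quadratic
module generated by the $g_j$ in $\R[X,Y]$, and $C(g,1-g)$ is the set of
nonnegative combinations of products of the $g_j$ and $1-g_j$. The same notation
is used for $h$ in $\R[Y,Z]$. The sums of squares of $\R[X,Y]$ form the cone
$\Sixy$.

For an affine polynomial $\ell\in\R[Y]$ with $\Vert\ell\Vert\leq1$, define
\begin{equation}
\label{fl}
f_\ell\,:=\,(X+\ell)^2+(Z^2-2Z\ell)\,=\,(X-Z+\ell)^2+2XZ.
\end{equation}

\begin{thm}
\label{lower}
Let $n=p=1$ and $\K_{xy}=\K_{yz}=[0,1]^{m+1}$. There is $c>0$, depending only on
$m$, with the following properties.

{\rm (a)} If a space $V$ of real functions splits $f_\ell+\eps$ for every
$\ell$, then $\dim V\geq c\,\eps^{-\gamma}$.

{\rm (b)} Let $\mathcal{C}_1$ and $\mathcal{C}_2$ be any sets of nonnegative
functions on $\K_{xy}$ and $\K_{yz}$ respectively. If every $f_\ell+\eps$ agrees
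on $\K$ with an element of $\mathcal{C}_1+\mathcal{C}_2$, then each
$\mathcal{C}_i$ spans a space of dimension at least $c\,\eps^{-\gamma}$.
\end{thm}

See \S\ref{prooflower} for the proof. Since $\Vert f_\ell\Vert\leq7$, we have
$(f_\ell+\eps)/8\in\F_2(\eps/8)$, so the bound applies to spaces that split
$\F_d(\eps)$ for any $d\geq2$. The cube is a cartesian product, so the example
lies in the setting of both theorems of \cite{coupling}.

By (b), a linear or semidefinite program whose unknowns parametrize
$\mathcal{C}_1$ and $\mathcal{C}_2$ linearly needs at least $c\,\eps^{-\gamma}$
scalar unknowns. This is so for any choice of monomials, redundant constraints,
splines, or denominators fixed in advance. If $X$ and $Z$ may be coupled, then
(\ref{fl}) is a certificate of degree two, valid even for $\eps=0$. It is
essential here that the cones and the space $V$ do not depend on $f$. A single
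$f$ positive on $\K$ is split by a space of dimension at most one.

The next result shows that the example is essentially the worst possible.

\begin{thm}
\label{upper}
Let $\K_{xy}$ and $\K_{yz}$ in {\rm(\ref{sets})} be compact, with
$\K\neq\emptyset$, and let $d\in\N$. There is a constant $C$, depending only on
these sets and $d$, such that for each $\eps$ there is a space $V\subset\R[Y]$
with $\dim V\leq C\,D_m(\eps)$ and the following properties.

{\rm (a)} For every $f\in\F_d(\eps)$ there is $v\in V$ with $f_1-v>0$ on
$\K_{xy}$ and $f_2+v>0$ on $\K_{yz}$. Hence $f_1-v\in P(g)$ and $f_2+v\in P(h)$.

{\rm (b)} In {\rm(a)}, $f_1-v\in Q(g)$ if $Q(g)$ is archimedean. Also
$f_1-v\in C(g,1-g)$ if the $g_j$ generate the unital algebra $\R[X,Y]$ and are at
most $1$ on $\K_{xy}$. The same holds for $f_2+v$ and $h$.

{\rm (c)} Suppose that $\K_{xy}=\K_x\times[-R,R]^m$, where $[-R,R]^m$ contains
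the projection of $\K_{yz}$, $R>0$, and $\K_x$ has nonempty interior and is
described by polynomials $g'_j\in\R[X]$. Then $V$ and $v$ may be chosen so that
in addition $f_1-v\in\Sixy+P(g')$, with $P(g')\subset\R[X]$.
\end{thm}

The proof is in \S\ref{proofupper}. It is not constructive, and it does not bound
the degrees of the elements of $V$ or of the sums of squares.

The spaces of all polynomials of degree at most $r$ cannot play the role of $V$.
To see this, fix $L\geq2$ and cut the two cubes of Theorem \ref{lower} by
$y_1\leq x^L$ and $z^L\leq y_1$ respectively. For $f=X-Z+\eps$, condition
(\ref{split}) reads $y_1^{1/L}\leq v\leq y_1^{1/L}+\eps$. Thus $|v|\leq2$ on
$[0,1]^m$, and $v$ increases by at least $\eps$ between $y_1=0$ and
$y_1=(2\eps)^L$. Markov's inequality gives $r^2\geq c\,\eps^{1-L}$. These spaces
therefore need dimension at least $c\,\eps^{-m(L-1)/2}$, and $L$ is arbitrary.

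When the shared variables range over a cube, independently of the others, it is
enough to thin out the usual moments. For $k\in\N^m$ let
$T_k:=\prod_iT_{k_i}(2Y_i-1)$ be the product of shifted Chebyshev polynomials,
and let $|k|:=\max_ik_i$.

\begin{thm}
\label{cheb}
Let $\K_{xy}=\K_x\times[0,1]^m$ and $\K_{yz}=[0,1]^m\times\K_z$, with $\K_x$ and
$\K_z$ nonempty, compact and basic semi-algebraic, and let $d\in\N$. Then
conclusions {\rm(a)} and {\rm(b)} of Theorem {\rm\ref{upper}} hold for a space
$V$ spanned by at most $C\eps^{-\gamma}\log^3(1/\eps)$ polynomials $T_k$, all
with $|k|\leq C\eps^{-1/2}$. Here $C$ depends only on the sets and $d$.
\end{thm}

The proof, in \S\ref{proofcheb}, keeps $T_k$ with probability
$\min\{1,(\rho/|k|)^5\}$ for a suitable $\rho$. As $\gamma<m/2$, the proportion
that is kept tends to zero with $\eps$.

We finally return to the gluing step of \cite{coupling}. Say that a space $V$ of
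continuous functions of $Y$ {\it glues to accuracy $\eps$ in degree $d$} if the
following holds. Whenever probability measures $\mu$ on $\K_{xy}$ and $\nu$ on
$\K_{yz}$ have the same integrals on $V$, some probability measure on $\K$
reproduces every moment of $\mu$ and of $\nu$ of degree at most $d$ with error at
most $\eps$.

\begin{cor}
\label{glue}
{\rm (a)} Under the assumptions of Theorem {\rm\ref{upper}}, some space of
polynomials of dimension $O(D_m(\eps))$ glues to accuracy $\eps$ in degree $d$.

{\rm (b)} For the cubes of Theorem {\rm\ref{lower}} and all small $\eps$, every
space that glues to accuracy $\eps$ in degree $2$ has dimension at least
$c\,\eps^{-\gamma}$, with $c>0$ depending only on $m$.
\end{cor}

\section{Proofs}
\label{proofs}

\subsection{Notation and tools}
\label{tools}
We write $t_+:=\max(t,0)$ and
$\Delta_\tau\varphi(t):=\varphi(t+\tau)-\varphi(t)$. The letters $c,C$ denote
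positive constants that may change from line to line. They never depend on
$\eps$ or $f$. The lower bound is self-contained. The upper bounds use the
following known results.
\vspace{0.2cm}

\noindent
{\bf Parametrization} \cite{bn}. A bounded semi-algebraic set
$E\subset\R^a\times\R^b$ is the union of the images of finitely many injective
semi-algebraic $C^3$ maps
\begin{equation}
\label{yg}
(0,1)^{a'}\times(0,1)^{b'}\ni(s,u)\,\longmapsto\,(\varphi(s),\xi(s,u)),
\qquad a'\leq a,\quad b'\leq b,
\end{equation}
whose derivatives of order at most $3$ are bounded and in which $\varphi$ is
injective. This is the cellular form of the Yomdin--Gromov lemma. In a cellular
map the $i$-th coordinate depends only on the first $i$ parameters and is
strictly increasing in the $i$-th, which gives both injectivity statements.
Injectivity implies $a'+b'\leq\dim E$.
\vspace{0.2cm}

\noindent
{\bf Uniform monotonicity} \cite{vdd}. {\it Definable} means definable in the
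o-minimal structure $\R_{\rm an}$. Semi-algebraic functions and the cosine on a
bounded interval are definable. Definability is preserved by composition and by
infima and suprema over definable sets. For a definable family of continuous
functions on an interval, there is $M$ such that each member is piecewise
monotone with at most $M$ pieces.
\vspace{0.2cm}

\noindent
{\bf Widths of the euclidean ball} (Kashin \cite{kashin}, Garnaev and Gluskin
\cite{gg}). For $1\leq s\leq N$ there is a subspace $H\subset\R^N$ of dimension
at most $s$ such that
\begin{equation}
\label{kgg}
\min_{x'\in H}\Vert x-x'\Vert_{\ell^\infty}\,\leq\,
C\sqrt{\frac{\log(eN/s)}{s}}\ \Vert x\Vert_{\ell^2}\qquad\forall x\in\R^N,
\end{equation}
with an absolute constant $C$.
\vspace{0.2cm}

\noindent
{\bf Trigonometric approximation} \cite[Chapters 7 and 9]{devore}. Norms of
$2\pi$-periodic functions refer to normalized Lebesgue measure. Let $F_r\geq0$ be
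the Fej\'er kernel of degree $r-1$. The de la Vall\'ee Poussin operator $U_j$ is
convolution with $2F_{2^{j+1}}-F_{2^j}$. Its Fourier multipliers lie in $[0,1]$,
equal $1$ up to degree $2^j$, and vanish from degree $2^{j+1}$ on. For
$q\in\{2,\infty\}$ it has norm at most $3$ on $L^q$, and Jackson's theorem gives,
for continuous $\varphi$,
\begin{equation}
\label{jackson}
\Vert\varphi-U_j\varphi\Vert_q\,\leq\,
C\sup_{0<\tau\leq2^{-j}}\Vert\Delta_\tau^3\varphi\Vert_q.
\end{equation}

\subsection{Proof of Theorem \ref{lower}}
\label{prooflower}
Step (i) reduces both parts to an approximation problem. Step (ii) builds a
kernel with small operator norm, and Step (iii) shows that it has no good
approximation of low rank.

{\it Step (i).} On $[0,1]^m$ we have $|\ell|\leq1$, and so
\begin{equation}
\label{values}
\min_{0\leq x\leq1}(x+\ell)^2=\ell_+^2,\qquad
\min_{0\leq z\leq1}(z^2-2z\ell)=-\ell_+^2.
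\end{equation}
The minima are attained at $x=(-\ell)_+$ and $z=\ell_+$. For $f=f_\ell+\eps$,
condition (\ref{split}) thus says that $\ell_+^2\leq v\leq\ell_+^2+\eps$ on
$[0,1]^m$.

In (b), let $f=\sigma_1(x,y)+\sigma_2(y,z)$ on $\K$, with
$\sigma_i\in\mathcal{C}_i$. The function $v:=f_1-\sigma_1=\sigma_2-f_2$ depends
neither on $z$ nor on $x$, and it satisfies (\ref{split}). Hence
$\sigma_2(\cdot,0)=v$ is within $\eps$ of $\ell_+^2$, and
$\sigma_1(0,\cdot)=\ell^2+\eps-v$ is within $\eps$ of $(-\ell)_+^2$. So both
parts follow from this claim:
\begin{quote}
$(*)$ If a space $V$ of functions on $[0,1]^m$ has dimension $D$ and contains,
for each affine $\ell$ with $\Vert\ell\Vert\leq1$, a function uniformly within
$\eps$ of $\ell_+^2$, then $D\geq c\,\eps^{-\gamma}$.
\end{quote}
Taking $\ell=1$ shows that $D\geq1$, so we may assume that $\eps$ is small.

{\it Step (ii).} Let
\[
\psi(t):=\sum_{i=0}^{m+3}(-1)^i\binom{m+3}{i}(t-i)_+^2 .
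\]
This function is continuous, nonzero, and supported in $[0,m+3]$. The third
difference of $t_+^2$ already has compact support, and $\psi$ is its $m$-th
difference. Therefore the Fourier transform
$\hat\psi(\xi)=\int\psi(t)e^{-2\pi i\xi t}dt$ satisfies
\begin{equation}
\label{psihat}
\hat\psi(0)=0,\qquad
|\hat\psi(\xi)|\leq C\min\{1,|\xi|^m\}\leq C|\xi|^{(m-1)/2}.
\end{equation}
For $0<\tau\leq1/(m+3)$ define the $1$-periodic function
$\Psi(t):=\sum_{j\in\Z}\psi((t-j)/\tau)$. Its Fourier coefficients are
$\tau\hat\psi(\tau k)$, $k\in\Z$. Writing $y=(y',y_m)$ and $u=(u',u_m)$, put
\[
A(u,y):=\Psi(y_m-u_m+u'\cdot y'),\qquad u,y\in[0,1]^m.
\]
The summands of $\Psi$ do not overlap, so integration in $y_m$ gives
\begin{equation}
\label{mass}
\iint A^2=\tau\int_\R\psi^2,\qquad\iint|A|=\tau\int_\R|\psi|.
\end{equation}

Regard $A$ as an integral operator on $L^2([0,1]^m)$. It maps
$\varphi(y')e^{-2\pi iky_m}$ to
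\[
\tau\hat\psi(\tau k)\,e^{-2\pi iku_m}
\int_{[0,1]^{m-1}}e^{2\pi ik\,u'\cdot y'}\varphi(y')\,dy'.
\]
So $A$ is an orthogonal sum of operators indexed by $k\in\Z$. The summand with
$k=0$ vanishes. For $k\neq0$, Plancherel's theorem in $\R^{m-1}$ bounds the norm
of the summand by $\tau|\hat\psi(\tau k)|\,|k|^{-(m-1)/2}$. With (\ref{psihat})
we get
\begin{equation}
\label{opnorm}
\Vert A\Vert_{\rm op}\leq C\,\tau^{(m+1)/2}.
\end{equation}

{\it Step (iii).} The argument of $\Psi$ in $A(u,y)$ lies in $[-1,m]$, so only
$j=-1,\ldots,m$ contribute. Also
$\tau^2((t-j)/\tau-i)_+^2=(t-j-i\tau)_+^2$. Hence, for each $u$, the function
$\tau^2A(u,\cdot)$ is a linear combination of functions $\ell_+^2$ with
$\Vert\ell\Vert\leq1$, in which the absolute values of the coefficients sum to at
most $C$. It follows that $A(u,\cdot)$ is uniformly within $C\eps/\tau^2$ of some
$B(u,\cdot)\in V$.

Round both arguments of $B$ to a fine finite grid. As $A$ is uniformly
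continuous, this gives a measurable step kernel, still called $B$, of rank at most
$D$ and with
\[
|A-B|\leq\eta:=C_1\eps/\tau^2,
\]
where $C_1$ depends only on $m$. Suppose that
$\eta\leq\eta_0:=\frac12\int\psi^2/\int|\psi|$. Then (\ref{mass}) gives
$\iint AB\geq c\,\tau$. On the other hand, the trace norm of $B$ is at most
$\sqrt D$ times its Hilbert--Schmidt norm, and the latter is at most
$C\sqrt\tau+\eta$ by (\ref{mass}). Using (\ref{opnorm}),
\[
c\,\tau\,\leq\,\iint AB\,\leq\,C\,\tau^{(m+1)/2}\sqrt D\,(\sqrt\tau+\eta),
\qquad\mbox{so}\qquad
D\,\geq\,c\,\frac{\tau^{1-m}}{\tau+\eta^2}.
\]
For $\tau=\eps^{2/5}$ we have $\eta=C_1\sqrt\tau$, and we obtain
$D\geq c\,\eps^{-2m/5}$. For $\tau=(C_1\eps/\eta_0)^{1/2}$ we have
$\eta=\eta_0$, and we obtain $D\geq c\,\eps^{-(m-1)/2}$. Both choices are
admissible when $\eps$ is small. This proves $(*)$. \qed

\subsection{Two lemmas on periodic functions}
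\label{lemmas}
Call a function on $\R^m$ {\it symmetric} if it is even and $2\pi$-periodic in
each variable. Let $\W(M)$ be the set of continuous symmetric functions whose
restriction $\varphi$ to every line parallel to a coordinate axis satisfies
\begin{equation}
\label{classW}
\Vert\Delta_\tau^3\varphi\Vert_\infty\leq M\tau^2,\qquad
\Vert\Delta_\tau^3\varphi\Vert_1\leq M\tau^3,\qquad0<\tau\leq1.
\end{equation}

The first lemma is Ilmanen's lemma, proved by a known convex envelope argument
(compare \cite{kk}), together with the gain that comes from definability.

\begin{lem}
\label{insert}
Let $\Lambda>0$ and $q(\theta):=\frac\Lambda2\sum_i\theta_i^2$. Let
$a_\lambda\leq b_\lambda$ be symmetric functions, indexed by $\lambda$ in a
semi-algebraic set, such that $a_\lambda+q$ is convex and $b_\lambda-q$ is
concave. Assume that $(\lambda,\theta)\mapsto b_\lambda(\theta)$ is definable for
$\theta\in[0,2\pi]^m$. Then there is $M$, independent of $\lambda$, and there are
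$w_\lambda\in\W(M)$ with $a_\lambda\leq w_\lambda\leq b_\lambda$.
\end{lem}

\begin{proof}
We drop the index $\lambda$. Let $G$ be the convex envelope of $b+q$, and put
$w:=G-q$. Since $a+q$ is a convex minorant of $b+q$, we have $a\leq w\leq b$. In
particular $G$ is finite, hence continuous.

Let $e\in\R^m$ have euclidean length $\tau$, and let
$\theta=\sum_it_i\theta^{(i)}$ be a convex combination. As $(b+q)-2q$ is concave,
\begin{align*}
G(\theta+e)+G(\theta-e)
&\leq\sum_it_i\big[(b+q)(\theta^{(i)}+e)+(b+q)(\theta^{(i)}-e)\big]\\
&\leq2\sum_it_i\,(b+q)(\theta^{(i)})+2\Lambda\tau^2 .
\end{align*}
Taking the infimum over such combinations and using the convexity of $G$, we find
that $G(\theta+e)+G(\theta-e)-2G(\theta)$ lies in $[0,2\Lambda\tau^2]$. Hence
\begin{equation}
\label{second}
|w(\theta+e)+w(\theta-e)-2w(\theta)|\leq\Lambda\tau^2.
\end{equation}

Writing $G$ as the biconjugate of $b+q$ gives
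\[
w(\theta)=\sup_{\alpha\in\R^m}\Big[\inf_{\beta\in\R^m}
\big(b(\beta)+q(\beta-\alpha)\big)-q(\theta-\alpha)\Big].
\]
This shows that $w$ is symmetric. By periodicity, the infimum may be restricted
to $\beta\in\alpha+[-\pi,\pi]^m$, and the supremum to
$\alpha\in\theta+[-\pi,\pi]^m$. So $(\lambda,\theta)\mapsto w_\lambda(\theta)$ is
definable for $\theta$ in any bounded box.

Now let $\varphi$ be the restriction of $w$ to a line parallel to an axis. By
uniform monotonicity, the number of monotone pieces of $\Delta_\tau^2\varphi$ in
one period is bounded independently of $\lambda$, of the line and of
$\tau\in(0,1]$. By (\ref{second}), $|\Delta_\tau^2\varphi|\leq\Lambda\tau^2$, so
the total variation of $\Delta_\tau^2\varphi$ over a period is at most $C\tau^2$.
Thus $\Vert\Delta_\tau^3\varphi\Vert_\infty\leq2\Lambda\tau^2$ and
$\Vert\Delta_\tau^3\varphi\Vert_1\leq\tau\cdot C\tau^2$.
\end{proof}

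For $k\in\N^m$ let $c_k(\theta):=\prod_i\cos k_i\theta_i$.

\begin{lem}
\label{approx}
Let $\mathcal{S}\subset\W(M)$ have at most $\eps^{-M}$ elements. For each of the
following two descriptions, there is a space of that kind which contains a
function uniformly within $\eps$ of each $w\in\mathcal{S}$. The constant $C$
depends only on $m$ and $M$.

{\rm (a)} The span of at most $C\eps^{-\gamma}\log^3(1/\eps)$ functions $c_k$,
all with $|k|\leq C\eps^{-1/2}$.

{\rm (b)} A space of dimension at most $C\,D_m(\eps)$.
\end{lem}

\begin{proof}
It suffices to reach the accuracy $C\eps$, since one may then replace $\eps$ by
$\eps/C$. Let $S_j$ be the operator that applies $U_j$ in every variable. By
(\ref{classW}), $\Vert\Delta_\tau^3\varphi\Vert_2\leq M\tau^{5/2}$ on each line
parallel to an axis. Applying (\ref{jackson}) to one variable at a time gives
\begin{equation}
\label{tails}
\Vert w-S_jw\Vert_\infty\leq C\,2^{-2j},\qquad
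\Vert w-S_jw\Vert_2\leq C\,2^{-5j/2}.
\end{equation}
Let $J\geq1$ be the least integer with $2^{-2J}\leq\eps$. We only have to
approximate $S_Jw$.

Let $\mathcal{T}_j$ be the space of trigonometric polynomials of degree less than
$2^{j+1}$ in each variable. Let $G_j$ be the uniform grid in $[0,2\pi)^m$ with
$N_j:=2^{(j+3)m}$ points. Averaging over $G_j$ is exact for degrees less than
$2^{j+3}$. For $u\in\mathcal{T}_j$, apply this to $u^2$ and to the convolution
$u=S_{j+1}u$. We obtain
\begin{equation}
\label{sampling}
\Vert u|_{G_j}\Vert_{\ell^2}=\sqrt{N_j}\,\Vert u\Vert_2,\qquad
u=E_j(u|_{G_j}),\qquad
\Vert E_jx\Vert_\infty\leq3^m\Vert x\Vert_{\ell^\infty},
\end{equation}
where $E_j$ is the discrete convolution with the kernel of $S_{j+1}$. The last
bound holds for all $x\in\R^{G_j}$, because the Fej\'er kernels involved are
nonnegative and all their translates have grid average $1$.

(a) Write $S_Jw=\sum_{|k|<2^{J+1}}u_kc_k$. The $|u_k|$ are at most the absolute
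values of the corresponding coefficients of $w$. For $k\neq0$, use the $L^1$
bound in (\ref{classW}) with $\tau=1/|k|$, in a direction $i$ where $k_i=|k|$.
Also sum the $L^2$ bound in (\ref{tails}) over dyadic ranges of $|k|$. This gives
\begin{equation}
\label{coeffs}
|u_k|\leq C|k|^{-3}\quad(k\neq0),\qquad\sum_k|k|^5u_k^2\leq CJ.
\end{equation}
Let $\rho^5:=\kappa J^2\eps^{-2}$, where $\kappa\geq1$ is a constant to be
chosen. Form a random set $\Omega$ by including each $k$ with $|k|<2^{J+1}$
independently, with probability $\pi_k:=\min\{1,(\rho/|k|)^5\}$, where
$\pi_0:=1$. Put $\tilde w:=\sum_{k\in\Omega}u_kc_k/\pi_k$.

At a fixed point, $\tilde w-S_Jw$ is a sum of independent centered variables, and
only those with $\pi_k<1$ are nonzero. By (\ref{coeffs}) and $|k|^2\leq C/\eps$,
each of them is bounded by $C|k|^2\rho^{-5}\leq C\eps/(\kappa J^2)$. Their
variances sum to at most $CJ\rho^{-5}=C\eps^2/(\kappa J)$. By Bernstein's
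inequality, the sum exceeds $\eps$ in absolute value with probability at most
$2e^{-c\kappa J}$.

The set $\mathcal{S}\times G_J$ has at most $2^{CJ}$ elements. So for a large
constant $\kappa$, with probability greater than $1/2$, we have
$|\tilde w-S_Jw|\leq\eps$ on $G_J$ for all $w\in\mathcal{S}$. By
(\ref{sampling}), this implies $\Vert\tilde w-S_Jw\Vert_\infty\leq3^m\eps$. Also
$|\Omega|\leq2\sum_k\pi_k$ with probability at least $1/2$, so some $\Omega$ has
both properties. Finally, $\sum_k\pi_k$ is at most $C\rho^m$ if $m\leq4$, at most
$C\rho^5J$ if $m=5$, and at most $C\rho^52^{J(m-5)}$ if $m\geq6$. Each of these
is at most $C\eps^{-\gamma}J^3$.

(b) The case $m=5$ is contained in (a). Otherwise, for $j\geq1$ let
$w_j:=S_jw-S_{j-1}w\in\mathcal{T}_j$. By (\ref{tails}) and (\ref{sampling}),
$\Vert w_j|_{G_j}\Vert_{\ell^2}\leq C2^{j(m-5)/2}$. Apply $E_j$ to the subspace
in (\ref{kgg}). For any integer $s_j\in[1,N_j]$, this gives a space of dimension
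at most $s_j$, independent of $w$, which approximates $w_j$ uniformly with error
\[
\delta_j\,\leq\,C\,2^{j(m-5)/2}\sqrt{\frac{\log(eN_j/s_j)}{s_j}} .
\]
If $s_j>N_j$ we use $\mathcal{T}_j$ itself, with $\delta_j=0$. Since
$S_Jw=S_{j_0}w+\sum_{j_0<j\leq J}w_j$, we take the sum of $\mathcal{T}_{j_0}$ and
of these spaces for $j_0<j\leq J$. It remains to choose $j_0$ and the $s_j$.

If $m\leq4$, let $j_0\leq J$ be the least integer with $2^{-5j_0/2}\leq\eps$. For
$j=j_0+i$ put $s_j:=\lceil2^{j_0m-i/2}\rceil$. Then
$\delta_j\leq C2^{-5j_0/2}\,2^{-i/4}\sqrt i$, so the errors sum to at most
$C\eps$. The total dimension is at most $C2^{j_0m}+J\leq C\eps^{-2m/5}$.

If $m\geq6$, let $j_0:=0$. For $j=J-i$ put $s_j:=\lceil J2^{J(m-1)-i/2}\rceil$.
Then $\delta_j\leq C2^{-2J}\,2^{-i/4}$, so again the errors sum to at most
$C\eps$. The total dimension is at most $CJ2^{J(m-1)}\leq C\,D_m(\eps)$.
\end{proof}

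\subsection{Proof of Theorem \ref{upper}}
\label{proofupper}
(a) Step (i) finds coordinates that serve both blocks and all $f$. Step (ii)
constructs a regular link in these coordinates. Step (iii) gives a space of the
right dimension, whose elements may be discontinuous. Step (iv) replaces it by a
space of polynomials.

Let $S\subset\R^m$ be the projection of $\K$, which is the intersection of the
projections of the two blocks. Let $C_0\geq1$ bound the absolute values of all
monomials of degree at most $d$ on $\K_{xy}$ and on $\K_{yz}$.

{\it Step (i).} Cover $\K_{xy}$ by maps $(\varphi_i(s),\xi_i(s,u))$, $i\in I_1$,
as in (\ref{yg}), with $y$ as the first group of coordinates. Cover $\K_{yz}$ in
the same way, using a disjoint index set $I_2$. For $y\in S$, let $I(y)$ be the
set of $i\in I_1\cup I_2$ for which $y$ lies in the image of $\varphi_i$. For
each set $I$ that occurs, put
\[
\Gamma_I:=\{\,(y,(s_i)_{i\in I})\::\:y\in S,\ \ I(y)=I,\ \
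\varphi_i(s_i)=y\ \ \forall i\in I\,\}.
\]
This set is bounded and semi-algebraic. It has dimension at most $m$, because the
$\varphi_i$ are injective. Apply (\ref{yg}) to $\Gamma_I$, with $b=0$, and add
dummy parameters where needed. We obtain finitely many maps
$t\mapsto(\phi(t),(s_i(t))_{i\in I})$ on $(0,1)^m$, which we call {\it charts}.
The images of the maps $\phi$ cover $S$.

Fix a chart and put $\zeta_i(t,u):=\xi_i(s_i(t),u)$. As $s_i(t)$ is the only
preimage of $\phi(t)$ under $\varphi_i$, for all $t\in(0,1)^m$ we have
\begin{equation}
\label{fibres}
\{x:(x,\phi(t))\in\K_{xy}\}=\bigcup_{i\in I\cap I_1}{\rm im}\,\zeta_i(t,\cdot),
\end{equation}
and likewise for $\K_{yz}$ with $I_2$. The maps $\phi$ and $\zeta_i$ have bounded
derivatives up to order $3$, so they extend to semi-algebraic $C^2$ maps on the
closed cubes. The blocks are closed, so the extended points
$(\zeta_i(t,u),\phi(t))$, $i\in I\cap I_1$, still lie in $\K_{xy}$, and likewise
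for $\K_{yz}$.

{\it Step (ii).} Let $\omega(\theta):=((1+\cos\theta_i)/2)_{i\leq m}$, which maps
$\R^m$ onto $[0,1]^m$. For $f\in\F_d(\eps)$ and $t=\omega(\theta)$, define
\begin{equation}
\label{ab}
\begin{aligned}
b(\theta)&:=\min_{i\in I\cap I_1,\;u}f_1(\zeta_i(t,u),\phi(t))-\eps/2,\\
a(\theta)&:=\eps/2-\min_{i\in I\cap I_2,\;u}f_2(\phi(t),\zeta_i(t,u)),
\end{aligned}
\end{equation}
where $u$ ranges over the closed parameter cube of $\zeta_i$. These functions are
symmetric, and $a\leq b$ because $f\geq\eps$ on $\K$.

The functions under the minima are $C^2$ in $\theta$, with Hessians bounded
independently of $f$, $i$ and $u$. So for a fixed large $\Lambda$, the function
$b-q$ is a minimum of concave functions and $a+q$ is a maximum of convex
functions. Lemma \ref{insert} applies, with $\lambda=(f,\eps)$. For each chart and
each $f\in\F_d(\eps)$, it gives $w\in\W(M)$ with $a\leq w\leq b$, where $M$ is
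independent of $f$ and $\eps$.

{\it Step (iii).} Choose a finite set $\mathcal{N}\subset\F_d(\eps)$ such that
every element of $\F_d(\eps)$ is within $\eps/(8C_0)$ of $\mathcal{N}$ in the
norm $\Vert\cdot\Vert$. As $\F_d(\eps)$ lies in the unit ball of a space of fixed
dimension, we can have $|\mathcal{N}|\leq\eps^{-M}$ after enlarging $M$. For each
chart, Lemma \ref{approx}(b) gives a space of dimension at most $C\,D_m(\eps)$
that approximates, within $\eps/8$, the functions $w$ attached to all
$f\in\mathcal{N}$.

To each $y\in S$ assign one chart and one point $\theta(y)$ such that
$\omega(\theta(y))\in(0,1)^m$ and $\phi(\omega(\theta(y)))=y$. Transfer the space
of each chart to the points assigned to that chart, by composition with
$\theta(\cdot)$, and extend its elements by zero. Add the function that equals
$0$ on $S$, equals $-(C_0+1)$ on the rest of the projection of $\K_{xy}$, and
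equals $C_0+1$ elsewhere. Together these span a space of dimension
$D\leq C\,D_m(\eps)$. Let $\Phi:\R^m\to\R^D$ list a basis of it. By
(\ref{fibres}) and (\ref{ab}), for each $f\in\mathcal{N}$ there is
$\beta_f\in\R^D$ with
\begin{equation}
\label{rough}
f_1-\langle\beta_f,\Phi\rangle\geq3\eps/8\mbox{ on }\K_{xy},\qquad
f_2+\langle\beta_f,\Phi\rangle\geq3\eps/8\mbox{ on }\K_{yz}.
\end{equation}

{\it Step (iv).} Let $O$ be the set of pairs $(y,e)\in\R^m\times\R^D$ such that,
for all $f\in\mathcal{N}$,
\begin{align*}
f_1(x,y)-\langle\beta_f,e\rangle&>\eps/4\quad\mbox{whenever }(x,y)\in\K_{xy},\\
f_2(y,z)+\langle\beta_f,e\rangle&>\eps/4\quad\mbox{whenever }(y,z)\in\K_{yz}.
\end{align*}
The set $O$ is open, since $\mathcal{N}$ is finite and the blocks are compact.
Its fibres over $\R^m$ are convex, and by (\ref{rough}) it contains the graph of
$\Phi$.

Let $\mathbf{B}$ be a compact box containing the projections of both blocks. Each
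$y^0\in\mathbf{B}$ has a neighborhood on which $(y,\Phi(y^0))\in O$. A finite
partition of unity combines these constant vectors into a continuous map
$\mathbf{B}\to\R^D$, whose graph lies in $O$ by convexity. This graph is compact.
So by the Weierstrass theorem there is a polynomial map $\tilde\Phi$ whose graph
over $\mathbf{B}$ also lies in $O$.

Let $V$ be the span of the $D$ components of $\tilde\Phi$. Given
$f\in\F_d(\eps)$, choose $f'\in\mathcal{N}$ with
$\Vert f-f'\Vert\leq\eps/(8C_0)$, and put
$v:=\langle\beta_{f'},\tilde\Phi\rangle$. Then
\begin{equation}
\label{final}
f_1-v>\eps/8\mbox{ on }\K_{xy},\qquad f_2+v>\eps/8\mbox{ on }\K_{yz}.
\end{equation}
Schm\"udgen's theorem \cite{schmudgen}, applied in each block, completes (a).

(b) Apply the theorem of Putinar \cite{putinar} or that of Krivine \cite{krivine}
to the strictly positive polynomials in (\ref{final}).

(c) Let $F\in\R[X,Y]$ be positive on $\K_x\times[-R,R]^m$. Apply
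\cite[Theorem 2.2(a)]{coupling} with a dummy variable $Z\in[-1,1]$, and set
$Z=0$. This gives $F\in\Sixy+P(g')+\sigma$ for some $\sigma\in\R[Y]$ that is
nonnegative on $[-R,R]^m$. Let $\Theta_r:=1+\sum_i(Y_i/R)^{2r}$ and
$\delta:=\eps/(8(m+1))$. By Lasserre and Netzer \cite{ln}, for any such $\sigma$
the polynomial $\sigma+\delta\Theta_r$ is a sum of squares for all large $r$.
Hence $F+\delta\Theta_r\in\Sixy+P(g')$ for all large $r$.

The polynomials $f_1-v$ in (\ref{final}) form a bounded subset of a
finite-dimensional space, and they exceed $\eps/8$ on $\K_{xy}$. So they lie in
the convex hull of finitely many polynomials positive on $\K_{xy}$, and one $r$
serves for all of them. Add $\Theta_r$ to $V$ and replace $v$ by
$v-\delta\Theta_r$. As $\delta\Theta_r\leq\eps/8$ on $\K_{yz}$, the second
summand remains positive there. \qed

\subsection{Proof of Theorem \ref{cheb}}
\label{proofcheb}
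No charts are needed. In place of (\ref{ab}) take
\[
b(\theta):=\min_{x\in\K_x}f_1(x,\omega(\theta))-\eps/2,\qquad
a(\theta):=\eps/2-\min_{z\in\K_z}f_2(\omega(\theta),z).
\]
Lemma \ref{insert} applies as in Step (ii) above. Take the set $\mathcal{N}$ of
Step (iii), and approximate the corresponding functions $w$ within $\eps/8$ by
Lemma \ref{approx}(a). Since $c_k=T_k\circ\omega$ and $\omega$ maps onto
$[0,1]^m$, inequalities (\ref{rough}) hold with $\Phi$ the list of the selected
$T_k$. Passing from $\mathcal{N}$ to $\F_d(\eps)$ costs at most $\eps/8$, which
gives (\ref{final}). \qed

\subsection{Proof of Corollary \ref{glue}}
For probability measures $\mu$ on $\K_{xy}$ and $\nu$ on $\K_{yz}$, put
$L(f):=\int f_1\,d\mu+\int f_2\,d\nu$.

(a) Take $V$ from Theorem \ref{upper}, and add the polynomials in $Y$ of degree
at most $d$. If $\mu$ and $\nu$ agree on $V$, then $L\geq0$ on $\F_d(\eps)$ by
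(\ref{split}). Let $f\in\R[X,Y]+\R[Y,Z]$ have degree at most $d$, norm at most
$1$, and minimum $f^*$ on $\K$. With $C_2:=2(1+C_0)$, the polynomial
$(f-f^*)/C_2+\eps$ belongs to $\F_d(\eps)$. Hence $f^*-L(f)\leq C_2\eps$. By the
minimax theorem,
\[
\min_\chi\,\max_{f}\Big(\int f\,d\chi-L(f)\Big)=\max_f\,(f^*-L(f))\leq C_2\eps,
\]
where $\chi$ ranges over the probability measures on $\K$ and $f$ over the
polynomials just described. Taking for $f$ the monomials and their negatives, we
see that a minimizing $\chi$ reproduces the moments within $C_2\eps$. Now replace
$\eps$ by $\eps/C_2$.

(b) Suppose that some $\ell_+^2$ is at uniform distance at least $4\eps$ from
$V+\R$ on $[0,1]^m$. By the Hahn--Banach theorem, there is a signed measure of
total variation $1$ that annihilates $V+\R$ and gives $\ell_+^2$ an integral of
at least $4\eps$. It has the form $(\nu_0-\mu_0)/2$, where $\mu_0$ and $\nu_0$
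are probability measures. Lift $\mu_0$ to $\K_{xy}$ by $x=(-\ell)_+$, and lift
$\nu_0$ to $\K_{yz}$ by $z=\ell_+$. The lifts agree on $V$, and (\ref{values})
gives $L(f_\ell)\leq-8\eps$. But $f_\ell\geq0$ on $\K$ and
$\Vert f_\ell\Vert\leq7$, so gluing to accuracy $\eps$ forces
$L(f_\ell)\geq-7\eps$. This contradiction shows that $V+\R$ satisfies the
hypothesis of $(*)$ with $4\eps$ in place of $\eps$, and the bound follows. \qed

\end{document}
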